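# THE 3/4 BARRIER FOR METRIC MAXIMUM CLUSTERING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of partitioning a finite metric space into clusters of given sizes so as to maximize the sum of the distances inside the clusters. We prove that approximating it within $\frac34+\varepsilon$ is NP-hard, even if every distance is 1 or 2 and all clusters have the same, sufficiently large, constant size. For distances in $[1,2]$ and cluster sizes between $k\ge2$ and a fixed constant, we give a polynomial algorithm with ratio $\frac34-\frac1{3(k-1)}$. For such distances the two bounds meet as the cluster size grows.

**Key words.** maximum clustering, hardness of approximation, approximation algorithm

**AMS subject classifications.** 05C70, 68Q17, 68W25

## 1. Introduction.

An instance of METRIC MAXIMUM CLUSTERING WITH GIVEN CLUSTER SIZES consists of a set $V$ of $n$ vertices, weights $w(u,v)\ge0$ that obey the triangle inequality, and positive integers $c_1,\dots,c_p$ whose sum is $n$. A *clustering* is a partition of $V$ into sets of these sizes. Its *value*, which is to be maximized, is the total weight of the pairs that lie in a common cluster.

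Hassin and Rubinstein [8] used robust matchings to approximate the problem within $\frac1{2\sqrt2}$. They later obtained $\frac12-\frac3k$, where $k$ is the smallest cluster size [9], and Chen, Tanahashi, and Sekiyama [3] raised this to $\frac12-\frac2k+\frac1{k(k-1)}$. We ask how far these ratios can be improved.

One barrier is known. With one large cluster and all the others singletons, the problem is maximum dispersion, where improving on $\frac12$ is hard under a planted clique assumption [2]. This barrier needs more than P $\ne$ NP, and it needs a cluster of unbounded size. For bounded sizes, the only published bounds that we know of are close to 1 and come from packing problems such as triangle packing [10].

Our main result is that a ratio of $\frac34+\varepsilon$ is NP-hard to achieve, for every $\varepsilon>0$. This holds for weights in $\{1,2\}$ and a common cluster size $c$, for each sufficiently large constant $c$. We also show that $\frac34$ is the right constant for such instances. If all weights are in $[1,2]$ and the cluster sizes lie between $k\ge 2$ and a fixed constant, then $\frac34-\frac1{3(k-1)}$ can be achieved in deterministic polynomial time. The hardness result applies to general metrics as well, but the algorithm does not. We leave open whether $\frac34$ can be approached in every metric.

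The reduction follows the plan that Cohen-Addad, Karthik, and Lee [4] used to prove a hardness factor of 1.415 for min-sum clustering. They start from Feige's covering instances [5], pass to a locally sparse set system, and let the distance between two elements record whether they share a set. We need only small pairwise intersections, and we obtain them from a deterministic product.

The algorithm builds on the correlated rounding of Kleinberg and Tardos [11]. This rounding produces fragments of clusters, and the fragments need not fit together into clusters of the required sizes. We therefore pack them while they are being chosen. It turns out that the packing loses, up to a lower order term, no more than the analysis can spare.

Section 2 constructs the set systems, and section 3 proves the lower bound. Section 4 presents the algorithm.

We write $W(A)$ for the total weight of the pairs contained in $A\subseteq V$, and $P=\sum_i\binom{c_i}2$ for the number of pairs inside clusters. The optimal value is $opt$, and the value found by an algorithm is $apx$. We let $[q]=\{1,\dots,q\}$. Note that weights in $[1,2]$ always obey the triangle inequality.

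## 2. Scattered set systems.

A *$(p,s)$-system* is a ground set $X$ of $ps$ elements together with an indexed family of $s$-element subsets, called *members*. Its *frequency* is the largest number of members that contain one element. The system is *exact* if some $p$ members partition $X$. It is *$\eta$-scattered* if, for every $r$, any $r$ members cover at most
$$(1-e^{-r/p}+\eta)\,|X|$$
elements. Thus the members of a scattered system cover hardly more than random sets would.

A *label cover instance* is a bipartite graph with sides $Q$ and $T$, finite label sets $\Sigma$ and $\Gamma$, and a map $\pi_{uv}:\Sigma\to\Gamma$ for each edge $(u,v)$, where $u\in Q$ and $v\in T$. A labeling $\ell$ assigns labels from $\Sigma$ to $Q$ and labels from $\Gamma$ to $T$. It *satisfies* $(u,v)$ if $\pi_{uv}(\ell(u))=\ell(v)$. The next theorem follows from the PCP theorem [1] and parallel repetition [12]; see [5] for the regularity.

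THEOREM 2.1. *For every $\delta>0$ there are label sets $\Sigma,\Gamma$ and integers $d_Q,d_T$ with the following property. Among the instances in which all vertices of $Q$ have degree $d_Q$ and all vertices of $T$ have degree $d_T$, it is NP-hard to distinguish those in which some labeling satisfies every edge from those in which no labeling satisfies more than a $\delta$ fraction of the edges.*

The following theorem is essentially Feige's [5]. It is usually stated for $r=p$ only. Since we need every $r$, and also bounded frequency, we give a proof.

THEOREM 2.2. *For every $\eta>0$ there are constants $s$ and $\Delta\ge2$ such that it is NP-hard to distinguish exact $(p,s)$-systems of frequency at most $\Delta$ from $\eta$-scattered ones.*

*Proof.* Choose an integer $q\ge2$ and then $\delta>0$ so that $\frac1{q-1}+q^4\delta\le\eta$. Take an instance from Theorem 2.1.

The elements of $X$ are the tuples $(v,u_1,\dots,u_q,z)$, where $v\in T$, the $u_i$ are neighbors of $v$ (not necessarily distinct), and $z$ is a map from $\Gamma$ to $[q]$. For $u\in Q$ and $a\in\Sigma$, the member $S(u,a)$ consists of the tuples such that, for some $i$,
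$$u_i=u\quad\text{and}\quad z(\pi_{uv}(a))=i .$$
Once a neighbor $v$ of $u$ and the map $z$ are chosen, $i$ is determined. Hence every member has size $s=d_Q\,q^{|\Gamma|}d_T^{\,q-1}$. With $p=|Q|$ we get $|X|=|T|\,d_T^{\,q}q^{|\Gamma|}=ps$. The frequency is at most $\Delta=q|\Sigma|$.

Suppose that $\ell$ satisfies every edge. Then a tuple lies in $S(u,\ell(u))$ if and only if $u=u_i$ for $i=z(\ell(v))$. These $p$ members therefore partition $X$.

Suppose now that no labeling satisfies more than a $\delta$ fraction of the edges. Fix $r=tp$ members, and let $L_u$ be the set of labels $a$ for which $S(u,a)$ is one of them. Draw a uniform element of $X$. Each $u_i$ is then uniform in $Q$, so $Y=\sum_i|L_{u_i}|$ has mean $qt$.

Say that $i\ne j$ *collide* if $\pi_{u_iv}(L_{u_i})$ and $\pi_{u_jv}(L_{u_j})$ intersect, and let $I_{ij}$ be the indicator of this event. The element is uncovered exactly when, for every $i$, the map $z$ avoids the value $i$ on $\pi_{u_iv}(L_{u_i})$. Given $v,u_1,\dots,u_q$ without a collision, this has probability at least $(1-\frac1q)^Y$. Thus the uncovered fraction of $X$ is at least
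$$\mathbb E\Big[\big(1-\tfrac1q\big)^Y\Big]-\sum_{i<j}\mathbb E\Big[\big(1-\tfrac1q\big)^YI_{ij}\Big].\tag{2.1}$$
By convexity, the first term is at least
$$\big(1-\tfrac1q\big)^{qt}\ \ge\ e^{-t}e^{-t/(q-1)}\ \ge\ e^{-t}-\tfrac1{q-1}.$$

Since $(1-\frac1q)^m\le q/m$ for $m\ge1$, each term of the sum in (2.1) is at most
$$q^2\,\mathbb E\left[\frac{I_{ij}}{|L_{u_i}|\,|L_{u_j}|}\right],\tag{2.2}$$
where the fraction is 0 if $I_{ij}=0$. Consider the following random labeling. Each $u\in Q$ takes a uniform label from $L_u$. Each $v\in T$ independently picks a uniform neighbor $u'$ and a uniform $a\in L_{u'}$, and takes the label $\pi_{u'v}(a)$. An empty list results in an arbitrary label. The expected fraction of satisfied edges is at least the expectation in (2.2), which is therefore at most $\delta$. Hence (2.1) is at least $e^{-t}-\frac1{q-1}-q^4\delta\ge e^{-t}-\eta$. □

The members of these systems may overlap heavily. The next lemma makes the overlaps as small as we wish, without increasing the frequency.

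LEMMA 2.3. *Fix positive integers $L$ and $\tau$, and fix $\Delta\ge2$. A $(p,s)$-system of frequency at most $\Delta$ can be transformed in polynomial time into a $(pL,s')$-system of frequency at most $\Delta$, where $s'=sL^{\Delta-1}\tau$, in which any two members share at most $s'/L$ elements. Exact systems remain exact, and $\eta$-scattered systems remain $\eta$-scattered.*

*Proof.* For each $x\in X$, give the members $S$ that contain $x$ distinct numbers $\iota(x,S)\in[\Delta]$. The new ground set is $X\times[L]^\Delta\times[\tau]$. Replace each member $S$ by the $L$ members
$$S_i=\{(x,f,m):\ x\in S,\ f_{\iota(x,S)}=i\},\qquad i\in[L].$$
Each has size $s'$, and the frequency is unchanged. Two copies of the same member are disjoint. Copies of different members prescribe two different coordinates of $f$, so they share at most $sL^{\Delta-2}\tau=s'/L$ elements. If $p$ members partition $X$, then their $pL$ copies partition the new ground set.

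Now let the original system be $\eta$-scattered, and choose $r$ new members. Let $t_S$ be the fraction of the copies of $S$ that were chosen. For a given $x$, the fraction of the triples $(x,f,m)$ that are covered is $1-\prod_{S\ni x}(1-t_S)$. This is also the probability that $x$ is covered when each original member $S$ is selected independently with probability $t_S$. The expected number of selected members is $r/L$. By the concavity of $1-e^{-t}$, the covered fraction of the new ground set is at most $1-e^{-r/(pL)}+\eta$. □

A set of $m$ vertices contains about $m^2/2$ pairs. We therefore need to convert the bound on coverage into a bound on a sum of squares.

LEMMA 2.4. *Let $A_1,\dots,A_m$ be disjoint sets, each contained in a member of an $\eta$-scattered $(p,s)$-system. Then $\sum_i|A_i|^2\le(\frac12+2\eta)\,ps^2$.*

*Proof.* Let $a_i=|A_i|/s$, numbered so that $1\ge a_1\ge\dots\ge a_m$, and let $a_{m+1}=0$. Put $b_i=\int_{i-1}^ie^{-t/p}\,dt$. The first $r$ sets lie in the union of at most $r$ members, so
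$$\sum_{i\le r}a_i\le\sum_{i\le r}b_i+\eta p .$$
Multiply this inequality by $a_r-a_{r+1}$ and sum over $r$. We get
$$\sum_ia_i^2\ \le\ \sum_ia_ib_i+\eta p\ \le\ \tfrac12\sum_ia_i^2+\tfrac12\sum_ib_i^2+\eta p .$$
By the Cauchy–Schwarz inequality, $\sum_ib_i^2\le\int_0^\infty e^{-2t/p}\,dt=\frac p2$, and the lemma follows. □

## 3. The lower bound.

We first prove a gap theorem for unweighted graphs. In this section all clusters have size $c$, so that $P=p\binom c2$.

THEOREM 3.1. *For every $\varepsilon>0$ and every sufficiently large constant $c$, it is NP-hard to distinguish between the following two cases for a graph on $pc$ vertices:*

(i) *the vertices can be partitioned into $p$ cliques of size $c$;*

(ii) *every partition into $p$ sets of size $c$ has at most $(\frac12+\varepsilon)P$ edges inside the sets.*

*Proof.* Choose $0<\eta<1$ with $(\frac12+7\eta)/(1-\eta)\le\frac12+\varepsilon$, and let $s$ and $\Delta$ be given by Theorem 2.2. Set
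$$\beta=\eta/\Delta,\qquad L=\lceil\Delta^4/\eta^3\rceil,\qquad c_0=sL^{\Delta-1}.$$
Let $c\ge c_0/\eta$. Apply Lemma 2.3 with $\tau=\lfloor c/c_0\rfloor$ to a system from Theorem 2.2. After renaming the first parameter, we have a $(p,s')$-system with $0\le c-s'\le\eta c$.

Form a graph on the ground set by joining two elements whenever some member contains both. Then add $p(c-s')$ *universal* vertices, each adjacent to all other vertices. If the system is exact, then (i) holds.

Suppose that the system is $\eta$-scattered, and consider any partition into sets of size $c$. At most $\eta pc^2$ of the edges inside these sets have a universal end.

Let $B$ be the set of nonuniversal vertices of one cluster. Call a member $S$ *heavy* if $|B\cap S|\ge\beta c$, and *light* otherwise. Since $\sum_S|B\cap S|\le\Delta c$, at most $\Delta/\beta$ members are heavy. For a heavy $S$, let $A_S$ consist of the vertices of $B\cap S$ that lie in no other heavy member. Every edge inside $B$ is of at least one of the following kinds.

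1. It lies in a light member. The number of such edges is at most $\frac12\beta c\sum_S|B\cap S|\le\frac12\eta c^2$.
2. One of its ends lies in two heavy members. There are at most $(\Delta/\beta)^2c/L\le\eta c$ such vertices, and hence at most $\eta c^2$ such edges.
3. It lies in one of the sets $A_S$.

The sets $A_S$, taken over all clusters, are disjoint. By Lemma 2.4, together they contain at most $(\frac14+\eta)pc^2$ edges. The total number of edges inside clusters is therefore at most
$$\Big(\frac14+\frac72\eta\Big)pc^2=\Big(\frac12+7\eta\Big)\frac c{c-1}\,P .$$
As $c\ge1/\eta$, this is at most $(\frac12+\varepsilon)P$, and (ii) holds. □

Our main result follows.

THEOREM 3.2. *For every $\varepsilon>0$ and every sufficiently large constant $c$, it is NP-hard to approximate metric maximum clustering within $\frac34+\varepsilon$, even when all weights are 1 or 2 and all clusters have size $c$.*

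*Proof.* Take a graph from Theorem 3.1. Give weight 2 to its edges and weight 1 to all other pairs. In case (i), $opt=2P$, and a $(\frac34+\varepsilon)$-approximation has value at least $(\frac32+2\varepsilon)P$. In case (ii), $opt\le(\frac32+\varepsilon)P$. □

**3.1. More lower bounds.** Other weights on the same graphs give further results.

COROLLARY 3.3. *Let $\varepsilon>0$, let $R>1$ be rational, and let all clusters have the same, sufficiently large, constant size. It is NP-hard*

(a) *to approximate the maximum value within $\frac{R+1}{2R}+\varepsilon$ when the weights are 1 and $R$;*

(b) *to approximate the maximum value within $\frac12+\varepsilon$ when the weights are 0 and 1;*

(c) *to approximate the minimum value within $\frac32-\varepsilon$ when the weights are 1 and 2.*

*The triangle inequality is not required in* (b), *nor in* (a) *when $R>2$.*

*Proof.* Give the edges and nonedges of the graph in Theorem 3.1 the weights $(R,1)$, $(1,0)$, and $(1,2)$, respectively, and use a sufficiently small $\varepsilon$ in that theorem. □

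## 4. Clustering with weights between 1 and 2.

In this section, $w=1+h$ with $0\le h\le1$, and all cluster sizes are at most a constant $K$. The sizes need not be equal. We write $H(A)$ for the sum of $h$ over the pairs contained in $A$.

Let $p_c$ be the number of clusters of size $c$. We use the following linear program, which has a variable $x_S\ge0$ for every $S\subseteq V$ whose size is one of the given sizes:
$$\max\sum_SH(S)\,x_S\quad\text{subject to}\quad\sum_{S\ni v}x_S=1\ \ (v\in V),\qquad\sum_{|S|=c}x_S=p_c\ \ (c\le K).\tag{4.1}$$
It has $n^{O(K)}$ variables. Fix an optimal solution $x$. Then
$$\sum_Sx_SH(S)\ge opt-P,\qquad\sum_Sx_S\binom{|S|}2=P.\tag{4.2}$$

The algorithm removes disjoint sets, called *pieces*, from $V$, and at the end combines them into clusters. To make sure that they can be combined, it maintains a fractional packing for each $S$.

A *load* of capacity $c$ is a unit mass of bins, each holding items of positive integer sizes that total at most $c$. Formally, it is a probability distribution on such collections of items. The *free space* of a bin is $c$ minus the total size of its items. Adding an item of size $j$ to a mass $b$ of bins adds *volume* $jb$.

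Suppose that the mean free space of a load is an integer $y$, and let $0\le g\le y$. The operation FILL$(g)$ repeats the following step until volume $g$ has been added:

> Let $f$ be the largest free space that occurs with positive mass. Add an item of size $\min(f,y)$ to all bins with free space $f$, or, if less suffices, to just the mass that brings the added volume to $g$.

The number $y$ stays fixed during the operation. There are at most $K$ steps, because every step except possibly the last reduces $f$. Putting the next item into the emptiest bin is Graham's scheduling rule [6, 7]. The next lemma says that the items produced are on the whole not much smaller than $y$.

LEMMA 4.1. *Let $b_j$ be the mass of the items of size $j$ added by* FILL$(g)$. *Then $b_j=0$ for $j>y$, and*
$$\sum_jj\,b_j=g,\qquad\sum_jj(y-j)\,b_j\le\frac{g^2}4 .$$

*Proof.* Only the inequality needs proof. Call an item *short* if its size is less than $y$, and let $m=\sum_{j<y}b_j$. We may assume that $m>0$. A short item uses all the free space of its bin, so a mass of at least $m$ bins is full at the end.

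Let $j<y$ with $b_j>0$. When an item of size $j$ was added, no bin had free space greater than $j$, and this remains true afterwards. The final mean free space is $y-g$. Hence $y-g\le(1-m)j$, that is, $mj\le g-(y-j)$. It follows that
$$m\,j(y-j)\le\big(g-(y-j)\big)(y-j)\le\frac{g^2}4 .$$
Now average over the short sizes $j$ with weights $b_j/m$. □

Let $U$ be the set of vertices that are not yet in a piece. Each $S$ has a load of capacity $|S|$, whose mean free space will always be $|S\cap U|$. A *move* is a pair $(B,c)$, where $c$ is one of the given sizes, $B\subseteq U$, and $1\le|B|\le c$. To perform it, we declare $B$ a piece of *class* $c$, apply FILL$(|B\cap S|)$ to the load of every $S$, and delete $B$ from $U$.

Let $N_{c,j}$ be the number of pieces of class $c$ and size $j$. Let $a^S_j$ be the mass of the items of size $j$ in the load of $S$. The vector $Z$ with entries
$$Z_{c,j}=N_{c,j}-\sum_{|S|=c}x_S\,a^S_j$$
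measures how far the pieces are from what the loads have room for. With $\sigma=\lceil\sqrt n\,\rceil$ and the Euclidean norm, define the potential
$$\Psi=\sum_{\text{pieces }B}H(B)+\sum_Sx_S\!\!\sum_{\{u,v\}\subseteq S\cap U}\!\!\frac{3h(u,v)-1}4-\frac{|U|}8-\frac{\|Z\|^2}\sigma .\tag{4.3}$$

ALGORITHM 4.2.

1. *Solve* (4.1). *Start with $U=V$, no pieces, and empty loads.*
2. *While $U\ne\emptyset$, perform a move that maximizes the new value of $\Psi$.*
3. *All bins are now full. For each given size $c$ and each partition $\pi$ of the integer $c$, let $z_{c,\pi}=\sum_{|S|=c}x_S\,m_{S,\pi}$, where $m_{S,\pi}$ is the mass of the bins of $S$ with content $\pi$. Divide $\lfloor z_{c,\pi}\rfloor$ clusters of size $c$ into slots according to $\pi$.*
4. *Put as many pieces as possible into slots of their own size and class. Put the remaining vertices into the remaining places arbitrarily.*

Step 3 is possible because $\sum_\pi z_{c,\pi}=p_c$. There are at most $n$ iterations, each with $n^{O(K)}$ candidate moves. Each load changes at most $K$ times, so all numbers have polynomial length. Thus the algorithm runs in polynomial time.

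LEMMA 4.3. *If $U\neq\emptyset$, then some move decreases $\Psi$ by at most $(K+1)^2/\sigma$.*

*Proof.* We assign nonnegative weights to the moves and bound the weighted average change of $\Psi$. Only sets with $y_S=|S\cap U|\ge1$ play a role. Let $b^S(g)$ be the vector $(b_j)$ that FILL$(g)$ would produce on the current load of $S$.

*The weights.* Suppose that for each $S$ we have numbers $r^S_j\ge0$, $j=1,\dots,y_S$, with $\sum_jj\,r^S_j=y_S$. For all $S$ and $j$, spread weight $x_Sr^S_j$ evenly over the moves $(B,|S|)$ in which $B$ is a $j$-element subset of $S\cap U$. Let $\lambda(B)$ be the resulting total weight of the moves with piece $B$. For every $u\in U$,
$$\sum_{B\ni u}\lambda(B)=\sum_{S\ni u}x_S\sum_jr^S_j\frac j{y_S}=1.\tag{4.4}$$

Now put $\hat r^S=\sum_B\lambda(B)\,b^S(|B\cap S|)$. By Lemma 4.1 and (4.4), $\hat r^S$ is supported on $1,\dots,y_S$, and
$$\sum_jj\,\hat r^S_j=\sum_B\lambda(B)\,|B\cap S|=y_S .$$
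Thus $r\mapsto\hat r$ is a continuous map of a product of simplices into itself. By Brouwer's theorem we can choose $r$ so that
$$r^S=\sum_B\lambda(B)\,b^S(|B\cap S|)\qquad\text{for every }S.\tag{4.5}$$
We use the weights given by this $r$. Their sum is positive by (4.4).

*The last term of* (4.3). Let $D$ be the change in $Z$ caused by a move. The weighted sum of the changes in $N_{c,j}$ is $\sum_{|S|=c}x_Sr^S_j$. By (4.5), the weighted sum of the vectors $D$ is therefore zero. Moreover,
$$\|D\|\le\|D\|_1\le1+\sum_Sx_S|B\cap S|=1+|B|\le K+1 .$$
Since $\|Z+D\|^2-\|Z\|^2=2\langle Z,D\rangle+\|D\|^2$, the weighted average increase of $\|Z\|^2$ is at most $(K+1)^2$.

*The other three terms.* It remains to show that the weighted sum of their changes is nonnegative. For distinct $u,v\in U$, let $t_{uv}$ be the total weight of the moves whose piece contains both $u$ and $v$. By (4.4), $0\le t_{uv}\le1$, and the moves whose piece contains at least one of them have total weight $2-t_{uv}$.

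Fix $S$, and write $A=S\cap U$ and $y=y_S$. If $y\ge2$, the weight that was spread from $S$ contributes to the first term of (4.3) the amount $x_S$ times
$$\begin{aligned}
H(A)\sum_jr^S_j\frac{j(j-1)}{y(y-1)}
&=H(A)-\frac{H(A)}{y(y-1)}\sum_jj(y-j)\,r^S_j\\
&\ge H(A)-\frac18\sum_B\lambda(B)\,|B\cap S|^2\\
&=\sum_{\{u,v\}\subseteq A}\Big(h(u,v)-\frac{t_{uv}}4\Big)-\frac y8 .
\end{aligned}$$
The inequality uses $H(A)\le\binom y2$, (4.5), and Lemma 4.1. The last equality uses $g^2=2\binom g2+g$ and (4.4). If $y=1$, the contribution is 0 and the final bound holds trivially.

We have $\sum_Sx_Sy_S=|U|=\sum_B\lambda(B)|B|$. Hence the terms $-x_Sy_S/8$ are cancelled by the weighted change of $-|U|/8$. After we include the change of the second term of (4.3), each pair $\{u,v\}\subseteq S\cap U$ contributes $x_S$ times
$$h-\frac t4-(2-t)\,\frac{3h-1}4=\frac{(1-h)(1-t)}2+\frac{ht}4\ \ge\ 0,$$
where $h=h(u,v)$ and $t=t_{uv}$. □

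THEOREM 4.4. *Fix $K$. For weights in $[1,2]$ and cluster sizes at most $K$, a clustering with*
$$apx\ge\frac34\,opt-\frac n6$$
*can be computed in deterministic polynomial time. If all cluster sizes are at least $k\ge2$, then $apx\ge\big(\frac34-\frac1{3(k-1)}\big)opt$.*

*Proof.* Run Algorithm 4.2. The constants implied below depend only on $K$. By (4.2), the initial potential is at least
$$\frac{3(opt-P)-P}4-\frac n8=\frac34\,opt-P-\frac n8 .$$
By Lemma 4.3, step 2 decreases it by $O(\sqrt n)$ in total. So at the end of that step,
$$P+\sum_{\text{pieces }B}H(B)\ \ge\ \frac34\,opt-\frac n8+\frac{\|Z\|^2}\sigma-O(\sqrt n).\tag{4.6}$$

There are $O(1)$ partitions of each size $c$. Hence step 3 creates at least
$$\sum_{|S|=c}x_Sa^S_j-O(1)=N_{c,j}-Z_{c,j}-O(1)$$
slots of class $c$ and size $j$. As $Z$ has at most $K^2$ entries, at most $K\|Z\|+O(1)$ pieces receive no slot. The sum of $H(B)$ over these pieces is at most
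$$K^3\|Z\|+O(1)\le\frac{\|Z\|^2}\sigma+\frac{K^6\sigma}4+O(1).$$
Every other piece lies inside a cluster, and $h\ge0$. With (4.6), this gives
$$apx\ge\frac34\,opt-\frac n8-O(\sqrt n).$$
The first claim follows when $n$ exceeds a constant depending on $K$. Smaller instances are solved by enumeration. The second claim follows from $opt\ge P\ge n(k-1)/2$. □

**4.1. Thresholds.** We now combine the algorithm with the lower bounds.

COROLLARY 4.5. *Assume that* P $\ne$ NP, *and let all clusters have the same constant size $c$. As $c\to\infty$, the best ratio achievable in deterministic polynomial time tends to*

(a) *$\frac34$ for maximizing the value with weights in $[1,2]$;*

(b) *$\frac{R+1}{2R}$ for maximizing the value with weights in $[1,R]$, for each rational $1<R\le2$;*

(c) *$\frac32$ for minimizing the value with weights in $[1,2]$.*

*Proof.* The hardness statements are Theorem 3.2 and Corollary 3.3. For the algorithms, note that $opt\ge P$ in all three cases, so $\frac n6\le\frac{opt}{3(c-1)}$. Part (a) is Theorem 4.4.

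For (b), apply Theorem 4.4 to the weights $1+\frac{w-1}{R-1}$. In terms of the original weights, and since $opt\le RP$, it gives
$$apx\ \ge\ \frac34\,opt+\frac{2-R}4\,P-\frac n6\ \ge\ \frac{R+1}{2R}\,opt-\frac n6 .$$

For (c), apply it to the weights $3-w$, and let $opt$ denote the minimum value. Then $3P-apx\ge\frac34(3P-opt)-\frac n6$, so
$$apx\ \le\ \frac34(P+opt)+\frac n6\ \le\ \frac32\,opt+\frac n6 .\qquad\square$$
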